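\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\mean}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{Persistently excited rolling contact ODE-PDE systems\\ whose motion does not determine friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent adaptive observer for hyperbolic rolling contact ODE-PDE systems recovers the friction parameters, under persistent excitation, from the velocity and acceleration of the tread at the leading edge. This paper shows that the accelerations cannot in general be dropped, even if the whole lumped state and the contact forces are measured instead. Two families of examples are constructed for the single-track vehicle with distributed Dahl tires and two steered axles. First, for all log-concave pressure profiles and any two friction values per axle, a bounded, piecewise continuous steering input produces exactly the same persistently excited motion for both values, from suitable initial deflections. For constant and exponential profiles, even the initial state can be the same. Second, for any finite sets of friction values, an $L^1$-dense set of $C^1$ profiles admits a $C^1$ steering input with the same effect, and the aligning moments coincide too. The second family satisfies all the hypotheses of the observer's convergence theorem for mild solutions. In both families, the forces are small and the slip reverses within every contact transit time. Such reversals are shown to be unavoidable.
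\end{abstract}

\section{Introduction}

In distributed models of rolling contact, a hyperbolic partial differential equation (PDE) transports the tread deformation through the contact patch, and the resulting force drives an ordinary differential equation (ODE) for the rigid body (Canudas-de-Wit et al.\ 2003; Deur et al.\ 2004; Romano et al.\ 2026b). Friction enters the PDE through a damping parameter, which changes with the road and must be estimated during operation. Romano et al.\ (2026a) designed an adaptive observer that reconstructs this parameter and the states exponentially fast, provided that a filtered regressor is persistently exciting (PE). Their design uses two signals per contact: the tread velocity at the leading edge, which gives the slip, and the tread acceleration, which gives a linear regression for the friction parameter. They acknowledge that this instrumentation may appear demanding, and indicate situations in which it can be reduced.

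The present paper asks whether their result can be improved by dispensing with the accelerations. A positive answer is plausible, since friction affects the force and the force affects the motion. For the lumped Dahl model, any nonzero slip and the corresponding force do determine the parameter (Remark~\ref{rem:lumped}). For the distributed model, the answer is negative, in two complementary ways.
\begin{enumerate}
\item \emph{The tire is given and the steering may jump.} For every log-concave pressure profile and any two friction values, a periodic slip with finitely many jumps per period generates the same small positive force for both values (Theorem~\ref{thm:switch}). This covers the constant, exponential, parabolic, and trapezoidal profiles. The existence of such rapidly periodic slips is decided, except in the case of equality, by one scalar inequality.
\item \emph{The steering is $C^1$ and the tire is perturbed.} An arbitrarily small $L^1$ perturbation of the profile makes any prescribed finite set of friction values generate the same force, and the same moments up to any prescribed order, under an explicit $C^1$ slip (Theorem~\ref{thm:ripple}).
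\end{enumerate}
Both slips are realized by bounded vehicle motions with a PE regressor (Theorem~\ref{thm:vehicle}). The second family shows that neither of the two accelerations can be deleted from the convergence theorem of Romano et al.\ (2026a), whatever observer is used. The first falls outside their continuity hypothesis on the input, but applies to their benchmark vehicle and to the two roads of their simulation.

Friction is often estimated from the vehicle response under an excitation condition; see Grip et al.\ (2008), Albinsson et al.\ (2016), and Shao et al.\ (2019), which use finite-dimensional tire descriptions. With distributed tires, Romano et al.\ (2026c) reconstruct the states from the yaw rate and lateral acceleration, but in a linearized model that contains no friction parameter. It is classical that particular inputs may destroy the observability of a nonlinear system (Sussmann 1979; Gauthier and Kupka 2001), and Sontag et al.\ (2009) studied which classes of inputs identify bilinear systems. Those results do not say whether a given model has singular inputs that are also PE. To the best of the author's knowledge, no such input was known for a distributed friction model.

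The first construction combines an exact inversion of the slip-to-force map with the chattering technique of relaxed control (Warga 1972) and Schauder's theorem. The second solves an interpolation problem for the Laplace transform of the pressure, borrowing exponential B-splines and the Strang--Fix conditions from approximation theory (Strang and Fix 1973; Unser and Blu 2005).

\subsection*{Notation}
The mean of a periodic or almost periodic function is $\mean{f}$, and $\|\cdot\|_\infty$ is the supremum norm. The Laplace transform is $\hat f(s)\triangleq\int_0^\infty f(\xi)\eu^{-s\xi}\dif\xi$, with functions on $[0,1]$ extended by zero. A \emph{profile} is an absolutely continuous function $p:[0,1]\to\R_{\geq0}$ with unit integral, and $P(\xi)\triangleq\int_\xi^1p$. The letter $C$ denotes positive constants that may change from line to line.

\section{Problem statement}
This section recalls the model and reduces the question to one about a single contact.

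\subsection{The ODE-PDE system and its measurements}
The single-track model of Romano et al.\ (2026a, Section~4), with unit nominal friction coefficients as in their simulation, reads
\begin{subequations}\label{eq:veh}
\begin{align}
&\dot v_y=-\frac{F_{y1}+F_{y2}}{m}-v_xr,\qquad \dot r=-\frac{l_1F_{y1}-l_2F_{y2}}{I_z},\label{eq:ode}\\
&\frac{\partial z_i}{\partial t}+\lambda_i\frac{\partial z_i}{\partial\xi}=-\theta_i\sigma_i|v_i|z_i+2v_i,\quad \xi\in(0,1),\qquad z_i(0,t)=0,\label{eq:pde}\\
&v_1=v_y+l_1r-v_x\delta_1,\qquad v_2=v_y-l_2r-v_x\delta_2,\label{eq:slip}\\
&F_{yi}(t)=F_{zi}\sigma_i\int_0^1p_i(\xi)z_i(\xi,t)\dif\xi,\qquad i\in\{1,2\}.
\end{align}
\end{subequations}
Here, $X\triangleq[v_y\ r]^{\mathrm T}$ collects the lateral velocity and yaw rate, $U\triangleq[\delta_1\ \delta_2]^{\mathrm T}$ the steering angles, and $\Theta\triangleq\operatorname{diag}\{\theta_1,\theta_2\}\succ0$ the unknown friction parameters. The tread deflections are $z_i$, and the pressures $p_i$ are known profiles. The constants $m$, $I_z$, $v_x$, $l_i$, $\sigma_i$, $F_{zi}$, and $\lambda_i$ are positive and known; $1/\lambda_i$ is the time in which a tread element crosses the contact patch. Equation~\eqref{eq:pde} is understood in integral form along its characteristics, which gives the mild solution and allows bounded measurable inputs.

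The leading-edge measurements, the regressor, and its filtered version are
\begin{equation}\label{eq:meas}
Y_{1,i}=2v_i,\qquad Y_{2,i}=\dot Y_{1,i}-\theta_i\phi_i,\qquad \phi_i\triangleq2\sigma_i|v_i|v_i,\qquad \dot\varphi=-\varrho\varphi+\phi,
\end{equation}
with $\varrho>0$. The signal $\varphi$ is PE if $\int_t^{t+T}\varphi\varphi^{\mathrm T}\succeq cI_2$ for some $T,c>0$ and all $t\geq0$. Specialized to~\eqref{eq:veh} with $C^1$ profiles, Theorems~3.1 and~3.2 of Romano et al.\ (2026a) state the following. If $U$ is continuous and bounded, the solution is bounded in $\R^2\times L^2((0,1);\R^2)$, and $\varphi$ is PE, then their observer, driven by $(U,Y_1,Y_2)$, recovers $(X,z,\Theta)$ exponentially fast.

\subsection{Masking slips and considerations on their limits}
The substitutions $t\mapsto\lambda_it$, $z=\sigma_iz_i/2$, and $u=\sigma_iv_i/\lambda_i$ turn~\eqref{eq:pde} into
\begin{equation}\label{eq:contact}
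\frac{\partial z}{\partial t}+\frac{\partial z}{\partial\xi}=u-\theta|u|z,\qquad z(0,t)=0,\qquad F(t)\triangleq\int_0^1p(\xi)z(\xi,t)\dif\xi,
\end{equation}
and the axle force is $F_{yi}(t)=2F_{zi}F(\lambda_it)$. A \emph{slip} is a function $u\in L^\infty(\R)$. The solution of~\eqref{eq:contact} on the whole time axis and its force are
\begin{equation}\label{eq:formula}
z_\theta(\xi,t)\triangleq\int_0^\xi u(t-\tau)\eu^{-\theta\int_{t-\tau}^t|u|}\dif\tau,\qquad
F_\theta(t)\triangleq\int_0^1P(\tau)u(t-\tau)\eu^{-\theta\int_{t-\tau}^t|u|}\dif\tau .
\end{equation}
Every solution starting at $t=0$ equals $z_\theta$ for $t\geq1$. Both $|z_\theta|$ and $|F_\theta|$ are bounded by the full sliding force $1/\theta$.

\begin{definition}
A slip \emph{masks} a set $\mathcal T\subset\R_{>0}$ if $F_\theta$ is the same function for all $\theta\in\mathcal T$, and this function does not vanish identically.
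\end{definition}

\begin{remark}\label{rem:lumped}
Two values cannot be masked in the lumped Dahl model. If $\dot F=u-\theta|u|F$ holds for two values of $\theta$, then $uF=0$ and $\dot F=u$ almost everywhere. Hence $F^2$ is constant and $u=0$.
\end{remark}

The next result delimits what any example can achieve.

\begin{proposition}\label{prop:limits}
Fix a profile, a slip, and a time $t$. The map $\theta\mapsto F_\theta(t)$ attains each nonzero value finitely many times on $\R_{>0}$. If $F_\theta(t)=F_{\theta'}(t)\neq0$ with $0<\theta<\theta'$, then $u$ takes both signs in $(t-1,t)$, and
\[
\theta|F_\theta(t)|\leq\frac{x_*}{1+x_*}=0.6266\ldots,
\]
where $x_*$ is the positive root of $\eu^{x}=2(1+x)$.
\end{proposition}
\begin{proof}
The function $G(\vartheta)\triangleq F_\vartheta(t)$ is entire and satisfies $|G(\vartheta)|\leq1/\vartheta$ for $\vartheta>0$, which proves the first claim. If $u$ has one sign in $(t-1,t)$, then~\eqref{eq:formula} shows that $G$ is either zero or strictly monotone. Finally, the substitution $x=\vartheta\int_{t-\tau}^t|u|$ and the bound $0\leq P\leq1$ give
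\[
\vartheta G(\vartheta)+\frac{\vartheta^2}{x_*}G'(\vartheta)\leq\int_0^\infty\Bigl|1-\frac{x}{x_*}\Bigr|\eu^{-x}\dif x=\frac{x_*}{1+x_*}.
\]
If $\theta G(\theta)$ exceeded this constant, then $G'(\vartheta)<0$ at every $\vartheta\geq\theta$ with $G(\vartheta)=G(\theta)$. Two consecutive such points cannot exist. Negative forces are treated by replacing $u$ with $-u$.
\end{proof}

\section{Construction of masking slips}
The two families of masking slips are now constructed for the single contact~\eqref{eq:contact}.

\subsection{Switching slip with a prescribed profile}
Since $s\hat P(s)=1-\hat p(s)$, and $|\hat p(s)|<1$ for $\operatorname{Re}s>0$, one may define
\begin{equation}\label{eq:H}
H(s)\triangleq\frac{\hat p(s)}{\hat P(s)}=\frac{s\hat p(s)}{1-\hat p(s)}=\frac1{\hat P(s)}-s,\qquad\operatorname{Re}s>0.
\end{equation}
The first step is to express the slip in terms of the force.

\begin{lemma}[Inversion]\label{lem:inv}
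For every $s>0$, there is $\kappa_s\in L^1(\R_{>0})$ such that the operator
\[
(\mathscr H_sf)(t)\triangleq p(0)f(t)-p(1)\eu^{-s}f(t-1)+\int_0^\infty\kappa_s(\tau)f(t-\tau)\dif\tau
\]
multiplies $\eu^{\iu\omega t}$ by $H(s+\iu\omega)$ for all $\omega\in\R$. Let $u$ be a periodic slip with $\mean{|u|}=\alpha>0$, and set $B(t)\triangleq\int_0^t(|u|-\alpha)$. Then $F_\theta$ is the only Lipschitz function $F$ with the same period that satisfies, almost everywhere,
\begin{equation}\label{eq:inv}
u=\dot F+\theta|u|F+\eu^{-\theta B}\mathscr H_{\theta\alpha}\bigl(\eu^{\theta B}F\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:H}, $H(w)=\bigl(p(0)-p(1)\eu^{-w}+\widehat{p'}(w)\bigr)\sum_{j\geq0}\hat p(w)^j$. The function $p(\xi)\eu^{-s\xi}$ has $L^1$ norm less than one, so its convolution powers are summable in $L^1$. This yields $\kappa_s$.

Let $s=\theta\alpha$. By~\eqref{eq:formula}, $\eu^{\theta B}F_\theta$ is the convolution of the bounded periodic function $\eu^{\theta B}u$ with $P(\tau)\eu^{-s\tau}$. This kernel has bounded variation, so $F_\theta$ is Lipschitz. Comparing Fourier coefficients and using $1/\hat P(w)=w+H(w)$ shows that $F=F_\theta$ if and only if $\eu^{\theta B}u=(\frac{\mathrm d}{\mathrm dt}+s+\mathscr H_s)(\eu^{\theta B}F)$, which is~\eqref{eq:inv}.
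\end{proof}

In~\eqref{eq:inv}, the term $\theta|u|F$ describes the loss of force by sliding, and the last term its loss by rolling. The former increases with $\theta$. For rapid oscillations, the latter has mean close to $H(\theta\alpha)\mean F$, which may decrease with $\theta$. The idea is to balance these two changes at every instant, by sliding fast when the force is low and slowly when it is high. The relevant condition is
\begin{equation}\label{eq:crit}
H(\theta\alpha)>H(\theta'\alpha).
\end{equation}

\begin{lemma}\label{lem:H}
Let $0<\theta<\theta'$. If $p$ is log-concave,~\eqref{eq:crit} holds for all $\alpha>0$. If $p(0)\int_0^1\xi p(\xi)\dif\xi<1$, and in particular if $p(0)\leq1$, it holds for some $\alpha>0$.
\end{lemma}
\begin{proof}
For log-concave $p$, the hazard rate $p/P$ is nondecreasing on $\{P>0\}$ (Bagnoli and Bergstrom 2005). It is nonconstant, because its integral over this bounded interval is infinite. Now $H(s)$ is the expectation of $p/P$ for the probability density proportional to $P(\xi)\eu^{-s\xi}$. Hence $-H'(s)$ is the covariance of $\xi$ and $p/P$, which is positive.

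If~\eqref{eq:crit} fails for all $\alpha$, then $H((\theta'/\theta)^j)$ is nondecreasing in $j\in\mathbb Z$. Its limits as $j\to-\infty$ and $j\to\infty$ are $1/\int_0^1\xi p$ and $p(0)$, respectively. This proves the second claim.
\end{proof}

\begin{theorem}\label{thm:switch}
Let $p$ be a profile, $0<\theta<\theta'$, and $\alpha>0$.
\begin{enumerate}
\item[(i)] If~\eqref{eq:crit} holds, there exist $\bar F_0,C>0$ and an integer $N$ such that, for every $\bar F\in(0,\bar F_0]$, a periodic slip $u$ of period at most $C\bar F$ masks $\{\theta,\theta'\}$, with a positive force of mean $\bar F$. The function $|u|$ is Lipschitz, has mean $\alpha$, and takes values in $[1/C,C]$. The sign of $u$ changes at most $2N$ times per period.
\item[(ii)] If $H(\theta\alpha)<H(\theta'\alpha)$, there is $\ell_0>0$ such that no periodic slip with period at most $\ell_0$ and $\mean{|u|}=\alpha$ masks $\{\theta,\theta'\}$ with a nonnegative force.
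\end{enumerate}
\end{theorem}
\begin{proof}
Define
\[
\Delta\triangleq\theta'-\theta,\qquad J\triangleq\frac{H(\theta\alpha)-H(\theta'\alpha)}{\Delta},\qquad
\beta\triangleq p(1)\frac{\eu^{-\theta\alpha}-\eu^{-\theta'\alpha}}{\Delta}\geq0 .
\]
In part (i), $J>0$. Moreover, $J<\alpha$, because $s+H(s)=1/\hat P(s)$ is strictly increasing. The force and the slip speed are sought as $F(t)=\bar Ff(nt)$ and $|u(t)|=a(nt)$, with $f$ and $a$ of period one and $n$ a large integer. The strategy is to solve the limit problem $n=\infty$ with a sign relaxed to $[-1,1]$, to replace it by a true sign, and to remove all the resulting errors by a fixed point argument.

\emph{Step 1: the limit problem.} On the convex set of smooth, positive, $1$-periodic functions $a$ with mean $\alpha$, consider $\mean{(J+\beta)/(a+\beta)}$. This quantity is less than one for $a\equiv\alpha$. It exceeds one if $a\leq J/2$ outside a sufficiently short part of the period. It therefore equals one for some $a_*$, which is nonconstant. Set
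\[
f_*\triangleq\frac{J+\beta}{a_*+\beta},\qquad b(f)\triangleq\frac{J+\beta}{f}-\beta,\qquad
\mathcal C(f,a)\triangleq\Bigl(f(1)-f(0),\ \int_0^1f-1,\ \int_0^1a-\alpha\Bigr),
\]
so that $b(f_*)=a_*$ and $\mathcal C(f_*,b(f_*))=0$. Since $f_*$ is nonconstant, the functionals $w\mapsto w(1)-w(0)$, $\int_0^1w$, and $\int_0^1w/f_*^2$ are linearly independent on $C^1([0,1])$. The inverse function theorem, applied on a three-dimensional affine subspace through $f_*$, gives $\rho>0$ and a continuous family $f_\eta\in C^1([0,1])$ with
\begin{equation}\label{eq:family}
\mathcal C(f_\eta,b(f_\eta))=\eta,\qquad\eta\in\R^3,\quad|\eta|\leq\rho .
\end{equation}
After reducing $\rho$, all the $f_\eta$ take values in the interior of a compact interval $\mathcal I\subset\R_{>0}$ on which $b>0$. Fix $g_0>0$ such that $g_0|f_\eta'|\leq b(f_\eta)$ for all $\eta$. For $\bar F\leq g_0$, let $n\triangleq\lfloor g_0/\bar F\rfloor$ and $g\triangleq n\bar F\in[g_0/2,g_0]$. The relaxed sign $\nu_\eta\triangleq gf_\eta'/b(f_\eta)$ then takes values in $[-1,1]$.

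\emph{Step 2: switching.} Divide $[0,1]$ into $N\leq n$ equal intervals. On each such interval $I$, let $\epsilon_\eta=1$ on an initial segment of length $\frac12\int_I(1+\nu_\eta)$, and $\epsilon_\eta=-1$ on the rest. The map $\eta\mapsto\epsilon_\eta$ is continuous into $L^1$, and
\begin{equation}\label{eq:pwm}
\Bigl|\int_0^x(\epsilon_\eta-\nu_\eta)\Bigr|\leq\frac2N,\qquad x\in[0,1].
\end{equation}
Let $\mathcal D$ be the closed convex set of triples $(\eta,e_1,e_2)\in\R^3\times C^0([0,1])^2$ with $|\eta|\leq\rho$ and $\|e_1\|_\infty,\|e_2\|_\infty\leq1/N$. For each triple, define $f$ and $a$ by the initial value problem
\begin{equation}\label{eq:ivp}
f'=\frac{\epsilon_\eta a}{g}-\frac{\theta af}{n}-e_2,\qquad a=b(f)+\frac{e_1}{f},\qquad f(0)=f_\eta(0).
\end{equation}
As long as $f$ remains in $\mathcal I$,
\[
f(x)-f_\eta(x)=\frac1g\int_0^x(\epsilon_\eta-\nu_\eta)b(f_\eta)+\frac1g\int_0^x\epsilon_\eta\bigl(a-b(f_\eta)\bigr)-\int_0^x\Bigl(\frac{\theta af}{n}+e_2\Bigr).
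\]
The first term is $O(1/N)$ by~\eqref{eq:pwm} and an integration by parts. So is the last, and $|a-b(f_\eta)|\leq C(|f-f_\eta|+1/N)$. Gr\"onwall's inequality yields
\begin{equation}\label{eq:close}
|f-f_\eta|+|a-b(f_\eta)|\leq C/N,
\end{equation}
with $C$ independent of $N$, $\bar F$, and the triple. Now fix $N$ large. Then $f$ never leaves $\mathcal I$, $a$ lies between two positive constants, and $|\eta-\mathcal C(f,a)|\leq\rho$ by~\eqref{eq:family} and~\eqref{eq:close}. The functions $f$ are uniformly Lipschitz. Again by Gr\"onwall's inequality, $(f,a)\in C^0([0,1])^2$ depends continuously on the triple.

\emph{Step 3: the rolling term.} Let $B_n(x)\triangleq\frac1n\int_0^x(a-\alpha)$ and $h(s)\triangleq p(0)-p(1)\eu^{-s}$. For $\vartheta\in\{\theta,\theta'\}$ and $x\in[0,1]$, define
\begin{equation}\label{eq:y}
y_\vartheta(x)\triangleq h(\vartheta\alpha)f(x)+\eu^{-\vartheta B_n(x)}\int_0^\infty\kappa_{\vartheta\alpha}(\tau)\bigl(\eu^{\vartheta B_n}f\bigr)(x-n\tau)\dif\tau,
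\end{equation}
where $\eu^{\vartheta B_n}f$ is extended periodically from $[0,1)$. The map $(f,B_n)\mapsto y_\vartheta$ is continuous from $C^0([0,1])^2$ to $C^0([0,1])$. For $\kappa\in L^1(\R)$ and a bounded $1$-periodic function $w$, averaging over shifts of $\tau$ in $[0,1/n]$ gives
\[
\Bigl|\int\kappa(\tau)w(x-n\tau)\dif\tau-\mean w\int\kappa\Bigr|\leq\|w\|_\infty\sup_{0\leq\tau'\leq1/n}\|\kappa(\cdot-\tau')-\kappa\|_{L^1},
\]
and the right-hand side tends to zero as $n\to\infty$. Since $\|B_n\|_\infty\leq C/n$ and $\int\kappa_s=H(s)-h(s)$, it follows that
\[
y_\vartheta-h(\vartheta\alpha)f-\bigl(H(\vartheta\alpha)-h(\vartheta\alpha)\bigr)\int_0^1f\to0
\]
uniformly on $[0,1]\times\mathcal D$ as $\bar F\to0$. Consequently, the last two components of
\[
\Psi(\eta,e_1,e_2)\triangleq\Bigl(\eta-\mathcal C(f,a),\ \ \frac{y_\theta-y_{\theta'}}{\Delta}+\beta f-(J+\beta)\int_0^1f,\ \ \frac{y_\theta}{n}\Bigr)
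\]
tend uniformly to zero. Choose $\bar F_0$ so that $n\geq N$ and $\Psi(\mathcal D)\subset\mathcal D$ for all $\bar F\leq\bar F_0$.

\emph{Step 4: the fixed point.} The map $\Psi$ is continuous. Its image is relatively compact, because the pairs $(f,B_n)$ are bounded and uniformly Lipschitz. By Schauder's theorem, $\Psi$ has a fixed point, at which
\begin{equation}\label{eq:fixed}
\mathcal C(f,a)=0,\qquad af=J+\beta-\beta f+e_1=\frac{y_\theta-y_{\theta'}}{\Delta},\qquad e_2=\frac{y_\theta}{n}.
\end{equation}
By the first identity, $f$ and $B_n$ extend to $1$-periodic Lipschitz functions. The same follows for $y_\vartheta$ from~\eqref{eq:y}, and for $a$ from the second identity. Extend $\epsilon_\eta$ periodically, and set $u(t)\triangleq\epsilon_\eta(nt)a(nt)$ and $F(t)\triangleq\bar Ff(nt)$. Then $\mean{|u|}=\alpha$, $\mean F=\bar F$, and $B(t)=B_n(nt)$. Since $n$ is an integer, $\eu^{-\vartheta B}\mathscr H_{\vartheta\alpha}(\eu^{\vartheta B}F)=\bar Fy_\vartheta(n\,\cdot)$. Multiplying the differential equation in~\eqref{eq:ivp} by $g=n\bar F$ therefore gives~\eqref{eq:inv} for $\theta$. The second identity in~\eqref{eq:fixed} reads $\theta af+y_\theta=\theta'af+y_{\theta'}$, so~\eqref{eq:inv} holds for $\theta'$ too. Lemma~\ref{lem:inv} gives $F_\theta=F=F_{\theta'}$, which proves (i).

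\emph{Proof of (ii).} Let $u$ have period $\ell$ and common force $F\geq0$. Then $\|B\|_\infty\leq\alpha\ell$. Since $\mathscr H_s$ is the convolution with a finite signed measure of total mass $H(s)$, the last term in~\eqref{eq:inv} has mean $(H(\theta\alpha)+O(\ell))\mean F$, uniformly in $u$. Subtracting the two instances of~\eqref{eq:inv} and averaging gives $0\leq\mean{|u|F}=(J+O(\ell))\mean F$. As $J<0$, this forces $F\equiv0$ for small $\ell$.
\end{proof}

The deflections $z_\theta$ and $z_{\theta'}$ differ at $t=0$. If the pressure is positive at the trailing edge, this difference can be removed.

\begin{proposition}[Common initial state]\label{prop:ic}
Suppose that $p(1)>0$, that $u$ masks $\{\theta,\theta'\}$ with $\theta<\theta'$, and that $|u|$ is Lipschitz and bounded away from zero. There is $z^0\in L^\infty(0,1)$ such that the two solutions of~\eqref{eq:contact} starting from $z^0$, with parameters $\theta$ and $\theta'$, have the same force for all $t\geq0$.
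\end{proposition}
\begin{proof}
For $d\in L^\infty(0,1)$ and $t\in[0,1]$, let $(\mathscr Td)(t)\triangleq\int_0^{1-t}p(\xi+t)d(\xi)\dif\xi$. Then
\[
(\mathscr Td)'(1-x)=-p(1)d(x)+\int_0^xp'(1-x+\xi)d(\xi)\dif\xi .
\]
The right-hand side is a Volterra operator of the second kind with an integrable convolution kernel. Hence $\mathscr T$ maps $L^\infty(0,1)$ onto the Lipschitz functions that vanish at $t=1$.

Set $A(t)\triangleq\int_0^t|u|$ and $w\triangleq z_\theta(\cdot,0)-z_{\theta'}(\cdot,0)$, and seek $z^0=z_\theta(\cdot,0)+d$. For $t\geq1$, both forces equal $F_\theta$. For $t\leq1$, they are $F_\theta+\eu^{-\theta A}\mathscr Td$ and $F_\theta+\eu^{-\theta'A}\mathscr T(d+w)$, so they agree if
\begin{equation}\label{eq:ic}
\mathscr Td=\frac{\mathscr Tw}{\eu^{(\theta'-\theta)A}-1}.
\end{equation}
Since $w$ is Lipschitz and $w(0)=0$, $(\mathscr Tw)'=-\mathscr Tw'$ is Lipschitz. Moreover, $(\mathscr Tw)(0)=F_\theta(0)-F_{\theta'}(0)=0$. Thus, the numerator and denominator in~\eqref{eq:ic} both vanish at zero and have Lipschitz derivatives. After division by $t$, both are Lipschitz, and the denominator is bounded away from zero. The quotient is therefore Lipschitz and vanishes at $t=1$, so~\eqref{eq:ic} has a solution.
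\end{proof}

\subsection{Differentiable slip with a rippled profile}
The second construction fixes the slip and adapts the pressure to it.

\begin{theorem}\label{thm:ripple}
Let $\mathcal T\subset\R_{>0}$ be finite, $M\geq0$ an integer, and $\alpha>0$. Let $p_0\in C^3([0,1])$ be a profile such that $p_0$ and $p_0'$ vanish at both edges. For all sufficiently large $\omega$, there is a profile $p\in C^1([0,1])$ with $\|p-p_0\|_\infty\leq C/\omega$ and $\|p'\|_\infty\leq C$ for which the slip
\[
u(t)\triangleq2\alpha\sin(\omega t)|\sin(\omega t)|
\]
satisfies
\begin{equation}\label{eq:moments}
\int_0^1\xi^\mu p(\xi)z_\theta(\xi,t)\dif\xi=c_\mu V(t),\qquad\theta\in\mathcal T,\quad\mu\in\{0,\dots,M\},\quad t\in\R.
\end{equation}
Here, $V$ is the zero-mean primitive of $u$, $c_\mu\triangleq\int_0^1\xi^\mu p_0$, and $C$ does not depend on $\omega$.
\end{theorem}

For $\mu=0$,~\eqref{eq:moments} says that the tire responds exactly like a linear spring on each of these roads. The aligning moment is a linear combination of the cases $\mu=0$ and $\mu=1$.

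\begin{proof}
\emph{Step 1: an interpolation problem.} Write $\mathcal T=\{\vartheta_1,\dots,\vartheta_K\}$, $s_j\triangleq\vartheta_j\alpha$, and $s_0\triangleq0$. In the notation of Lemma~\ref{lem:inv}, $B(t)=-\frac{\alpha}{2\omega}\sin(2\omega t)$. Let $\zeta_j$ be the bounded solution on $\R$ of $\dot\zeta_j=u-\vartheta_j|u|\zeta_j$, and set $\psi_j\triangleq\eu^{\vartheta_jB}\zeta_j$ and $d_j\triangleq\eu^{\vartheta_jB}(\zeta_j-V)$. Then
\begin{equation}\label{eq:psid}
\dot\psi_j+s_j\psi_j=\eu^{\vartheta_jB}u,\qquad\dot d_j+s_jd_j=-\vartheta_j\eu^{\vartheta_jB}|u|V .
\end{equation}
By~\eqref{eq:formula}, $z_{\vartheta_j}(\xi,t)=\zeta_j(t)-\eu^{-\vartheta_j\int_{t-\xi}^t|u|}\zeta_j(t-\xi)$, that is,
\[
\eu^{\vartheta_jB(t)}\bigl(z_{\vartheta_j}(\xi,t)-V(t)\bigr)=d_j(t)-\eu^{-s_j\xi}\psi_j(t-\xi).
\]
Let $[f]_k$ denote the Fourier coefficient of $\eu^{\iu k\omega t}$. Both $\psi_j$ and $d_j$ change sign under the shift $t\mapsto t+\pi/\omega$, so only odd $k$ occur. Therefore,~\eqref{eq:moments} follows if, for all $j\geq1$, $\mu\leq M$, and odd $k$,
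\begin{equation}\label{eq:interp}
\int_0^1\xi^\mu p=c_\mu,\qquad\int_0^1\xi^\mu p(\xi)\eu^{-(s_j+\iu k\omega)\xi}\dif\xi=c_\mu\gamma_{jk},\qquad\gamma_{jk}\triangleq\frac{[d_j]_k}{[\psi_j]_k}.
\end{equation}

\emph{Step 2: size of the data.} By~\eqref{eq:psid}, $\gamma_{jk}=-\vartheta_j[\eu^{\vartheta_jB}|u|V]_k/[\eu^{\vartheta_jB}u]_k$. With $E_j(x)\triangleq\exp(-\frac{s_j}{2\omega}\sin2x)$ and $k$ odd,
\[
[\eu^{\vartheta_jB}u]_k=\frac{2\alpha}{\pi}\int_0^\pi E_j(x)\sin^2x\,\eu^{-\iu kx}\dif x=\frac{2\alpha}{\pi}\,\frac{4\iu}{k(k^2-4)}+O\bigl(\omega^{-1}|k|^{-3}\bigr).
\]
The remainder is bounded by three integrations by parts, since $(E_j-1)\sin^2x$ is $O(1/\omega)$ in $C^3$ and vanishes with its derivative at $0$ and $\pi$. For large $\omega$, the denominator thus has modulus at least $|k|^{-3}/C$ for every odd $k$.

Next, $V(t)=\frac\alpha\omega W(\omega t)$, where $W(x)=|x-\frac12\sin2x|-\frac\pi2$ for $|x|\leq\pi$. The function $E_j(x)W(x)\sin^2x$ is smooth away from $\pi\mathbb Z$. Near each $x_0\in\pi\mathbb Z$, it is a smooth function plus $|x-x_0|^5$ times a smooth function. It is hence of class $C^4$, with a fifth derivative of bounded variation, uniformly for $\omega\geq1$. The numerator is therefore $O(\omega^{-1}|k|^{-6})$, and $|\gamma_{jk}|\leq C\omega^{-1}|k|^{-3}$.

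By the hypotheses on $p_0$ and three integrations by parts, the same bound holds for
\[
R_{j\mu k}\triangleq c_\mu\gamma_{jk}-\int_0^1\xi^\mu p_0(\xi)\eu^{-(s_j+\iu k\omega)\xi}\dif\xi .
\]
Consequently, $R_{j\mu}(\xi)\triangleq\sum_{k\text{ odd}}R_{j\mu k}\eu^{\iu k\omega\xi}$ is a real $C^1$ function with $\|R_{j\mu}\|_\infty\leq C/\omega$ and $\|R_{j\mu}'\|_\infty\leq C$.

\emph{Step 3: windows.} Real functions $\chi_{j\mu}$, bounded in $C^1$ uniformly in $\omega$, are now constructed so that
\begin{equation}\label{eq:window}
\int_0^1\xi^{\mu'}\chi_{j\mu}(\xi)\eu^{-(s_{j'}+\iu l\omega)\xi}\dif\xi=
\begin{cases}1,&(j',\mu',l)=(j,\mu,0),\\0,&\text{otherwise},\end{cases}
\end{equation}
for $0\leq j,j'\leq K$, $0\leq\mu,\mu'\leq M$, and $l\in\mathbb Z$. Let $S$ be the convolution of $M+1$ copies of each of the functions $\frac{\omega}{2\pi}\eu^{s_j\xi}\mathbf 1_{[0,2\pi/\omega]}(\xi)$, $0\leq j\leq K$. It has bounded $L^1$ norm and support in $[0,C/\omega]$. Its transform $\hat S$ vanishes to order at least $M+1$ at each $s_j+\iu l\omega$ with $l\neq0$, and tends to one locally uniformly in $\mathbb C$ as $\omega\to\infty$.

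Choose an open interval $I$ with $p_0>0$ on $\bar I\subset(0,1)$. The functions $\xi^\mu\eu^{-s_j\xi}$ are linearly independent on $I$. Hence there is a finite-dimensional space $\mathcal E\subset C_c^\infty(I)$ whose dual has the basis $\chi\mapsto(-1)^\mu\hat\chi^{(\mu)}(s_j)$. The functionals $\chi\mapsto(-1)^\mu(\hat S\hat\chi)^{(\mu)}(s_j)$ converge to these, so for large $\omega$ they have a uniformly bounded dual basis $\chi^\circ_{j\mu}\in\mathcal E$. The functions $\chi_{j\mu}\triangleq S*\chi^\circ_{j\mu}$ are supported in a fixed compact subset of $\{p_0>0\}$ and satisfy~\eqref{eq:window}.

\emph{Step 4: the profile.} Define
\[
p\triangleq p_0+\sum_{j=1}^K\sum_{\mu=0}^M\chi_{j\mu}R_{j\mu}.
\]
The stated bounds hold, and $p\geq0$ for large $\omega$. Integrating term by term and using~\eqref{eq:window} gives $\int_0^1\xi^\mu(p-p_0)\eu^{-(s_j+\iu k\omega)\xi}\dif\xi=R_{j\mu k}$ for $j\geq1$ and odd $k$. The case $j'=0$ of~\eqref{eq:window} gives $\int_0^1\xi^\mu(p-p_0)=0$. Thus, $p$ is a profile and satisfies~\eqref{eq:interp}.
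\end{proof}

\begin{remark}\label{rem:dense}
By cutting off, mollifying, and normalizing, any profile can be approximated in $L^1$ by an admissible $p_0$. The approximation is uniform if the profile vanishes at both edges, as the parabolic one does. For given $\mathcal T$ and $M$, the profiles of Theorem~\ref{thm:ripple} are dense in the same senses.
\end{remark}

\section{Application to vehicle dynamics}
It remains to generate the masking slips by steering, with a bounded state and a PE regressor.

\subsection{Indistinguishable lateral motions}
\begin{theorem}\label{thm:vehicle}
Consider~\eqref{eq:veh} and sets $\mathcal T_1,\mathcal T_2\subset\R_{>0}$ in one of the following cases.
\begin{enumerate}
\item[(a)] Each $\mathcal T_i$ has two elements, and each $p_i$ is log-concave or satisfies $p_i(0)\int_0^1\xi p_i<1$.
\item[(b)] Each $\mathcal T_i$ is finite, and $p_i$ is a profile given by Theorem~\ref{thm:ripple} for $\mathcal T_i$ and some $M$.
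\end{enumerate}
There is a bounded input $U$ such that, for every $(\theta_1,\theta_2)\in\mathcal T_1\times\mathcal T_2$,~\eqref{eq:veh} has a bounded solution on $\R_{\geq0}$ for which $\varphi$ is PE, and for which $X$, $Y_1$, $F_{y1}$, and $F_{y2}$ do not depend on $\Theta$.

In case (a), $U$ is piecewise continuous, and the mean yaw rate may be any sufficiently small nonzero number. If also $p_1(1),p_2(1)>0$, the input and the solutions can be chosen so that all solutions have the same initial state. In case (b), $U$ is $C^1$ with bounded derivative, and the moments $\int_0^1\xi^\mu p_iz_i\dif\xi$, $\mu\leq M$, do not depend on $\Theta$.
\end{theorem}
\begin{proof}
Let $\bar r\neq0$ be small in case (a), and $\bar r=0$ in case (b). Lemma~\ref{lem:H} and Theorem~\ref{thm:switch}, with $u$ replaced by $-u$ if necessary, or Theorem~\ref{thm:ripple}, provide periodic slips $v_i$ that mask $\mathcal T_i$ and satisfy
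\[
\mean{F_{y1}}=-\frac{mv_x\bar r\,l_2}{l_1+l_2},\qquad\mean{F_{y2}}=-\frac{mv_x\bar r\,l_1}{l_1+l_2}.
\]
The right-hand side of the equation for $r$ in~\eqref{eq:ode} is then a sum of two zero-mean periodic functions. Let $r$ be its primitive with mean $\bar r$. The right-hand side of the equation for $v_y$ is again such a sum, so $v_y$ is bounded. Define $U$ by~\eqref{eq:slip}, and $z_i$ by rescaling~\eqref{eq:formula}. These are bounded solutions with the required common signals. Since $X$ is $C^1$ with bounded derivative, $U$ has the asserted regularity. The construction remains valid after any time shift of $v_2$.

By~\eqref{eq:meas}, $\varphi_i=\varphi_i^\circ+O(\eu^{-\varrho t})$, with $\varphi_i^\circ$ continuous and periodic. It is nonconstant because $v_i$ changes sign, as follows in case (a) from Proposition~\ref{prop:limits}. Some shift of $v_2$ makes $\varphi_1^\circ$ and $\varphi_2^\circ$ linearly independent. Otherwise, every translate of $\varphi_2^\circ$ would equal $\pm\varphi_2^\circ$, and $\varphi_2^\circ$ would be constant. The time averages of an almost periodic function converge uniformly in the starting time, and a nonzero almost periodic function has positive mean square (Besicovitch 1932). Hence $\frac1T\int_t^{t+T}\varphi\varphi^{\mathrm T}$ converges, uniformly in $t\geq0$, to a positive definite matrix. This proves PE.

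Finally, if $p_i(1)>0$ in case (a), keep the slips and use the initial deflections of Proposition~\ref{prop:ic}. The forces remain independent of $\Theta$, and change only for $t<t_0\triangleq\max_i1/\lambda_i$. Redefine $X$ on $[0,t_0]$ by integrating~\eqref{eq:ode} backward from $t_0$, and $U$ by~\eqref{eq:slip}. The regressor is unchanged.
\end{proof}

\begin{corollary}[Each acceleration is needed]\label{cor:bound}
In the setting of Theorem~\ref{thm:vehicle}, take two solutions whose parameters differ only on axle $i$, with values $\theta_i\neq\theta_i'$. Let $(\hat\theta_i,\hat z_i)$ be any estimate computed from $U$, $X$, $Y_1$, the axle forces, the component $Y_{2,j}$ with $j\neq i$, and, in case (b), the moments of order at most $M$. Then
\[
\max\bigl\{|\hat\theta_i(t)-\theta_i|,\ |\hat\theta_i(t)-\theta_i'|\bigr\}\geq\tfrac12|\theta_i-\theta_i'|,\qquad t\geq0,
\]
and $\|\hat z_i(\cdot,t)-z_i(\cdot,t)\|_{L^2}$ fails to converge to zero for at least one of the two solutions.
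\end{corollary}
\begin{proof}
The data coincide, and so do the estimates. The first claim is then the triangle inequality. The difference between the two deflections is eventually periodic in time, so it suffices to show that it does not vanish identically. If $z_\theta=z_{\theta'}$, subtracting the two instances of~\eqref{eq:contact} gives $|u|z_\theta=0$. Since $u\neq0$ almost everywhere, $z_\theta=0$, whereas the force is nonzero.
\end{proof}

In case (b), all the hypotheses recalled after~\eqref{eq:meas} hold. The observer of Romano et al.\ (2026a) thus converges exponentially along each of these solutions, whereas no observer deprived of one component of $Y_2$ converges along all of them when both sets contain at least two values. If only the front friction is in doubt, rear steering is unnecessary.

\begin{proposition}[Front steering only]\label{prop:front}
Let $p_1$ and $\mathcal T_1$ be as in case (a) or (b) of Theorem~\ref{thm:vehicle}, and fix any profile $p_2$ and any $\theta_2>0$. There is a periodic input with $\delta_2\equiv0$, piecewise continuous in case (a) and $C^1$ in case (b), such that~\eqref{eq:veh} has, for each $\theta_1\in\mathcal T_1$, a periodic solution with $\varphi$ PE and with $X$, $z_2$, $Y_1$, $Y_{2,2}$, and the axle forces independent of $\theta_1$.
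\end{proposition}
\begin{proof}
The argument is deferred to Appendix~\ref{app}.
\end{proof}

\subsection{The benchmark vehicle}
The simulation in Romano et al.\ (2026a) uses profiles proportional to $\eu^{-0.1\xi}$, and two roads with $(\theta_1,\theta_2)=(1.2,0.8)$ and $(0.6,0.4)$. These profiles are log-concave and positive at the trailing edge. By Theorem~\ref{thm:vehicle}(a), there is one initial state and one bounded, piecewise continuous steering input for which this vehicle performs exactly the same cornering motion on both roads, for all time and with a PE regressor, although one road offers twice the grip of the other. By~\eqref{eq:meas}, the accelerations $Y_2$ separate the two roads on any interval between two jumps.

The transit times of this vehicle are $5.5$ and $4.5$~ms. By Proposition~\ref{prop:limits}, any slip that hides the friction behind a nonzero force must have reversed within that time, which is far quicker than ordinary steering. The examples therefore constrain convergence theorems based on PE, and are not meant to describe ordinary driving.

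\begin{remark}[Smoothing the jumps]
Let $U_k$ be mollifications of the input in case (a), applied from the same initial states. The deflections are bounded a priori. On either road, integration along characteristics and Gr\"onwall's inequality bound the deviation of $(X,z)$ on $[0,T]$, in the supremum norm, by $C_T\|U_k-U\|_{L^1(0,T)}$. Hence, on every finite horizon, the differences between the two roads in $X$, $Y_1$, and the forces tend uniformly to zero, while the inputs stay bounded and the filtered regressors converge uniformly to a fixed PE signal.
\end{remark}

\section{Conclusions}
Persistent excitation does not guarantee that the slip, forces, and motion of a vehicle with distributed Dahl tires determine its friction parameters. With piecewise continuous steering, two values per axle can be masked for all log-concave profiles. With $C^1$ steering, any finite set of values can be masked, moments included, for an $L^1$-dense set of profiles. Neither leading-edge acceleration can therefore be removed from the result of Romano et al.\ (2026a) without further assumptions on the tire or the input. The constructions do not cover exact masking by continuous steering with an unperturbed standard profile. They also produce only small forces, and it remains open how closely a masking slip can approach the bound of about $63\%$ of the larger sliding force in Proposition~\ref{prop:limits}.

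\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Albinsson, A., F. Bruzelius, B. Jacobson, and J. Fredriksson (2016). Design of tyre force excitation for tyre--road friction estimation. \emph{Vehicle System Dynamics} 55(2), 208--230.

Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. \emph{Economic Theory} 26, 445--469.

Besicovitch, A. S. (1932). \emph{Almost Periodic Functions}. Cambridge University Press.

Canudas-de-Wit, C., P. Tsiotras, E. Velenis, et al.\ (2003). Dynamic friction models for road/tire longitudinal interaction. \emph{Vehicle System Dynamics} 39(3), 189--226.

Deur, J., J. Asgari, and D. Hrovat (2004). A 3D brush-type dynamic tire friction model. \emph{Vehicle System Dynamics} 42(3), 133--173.

Gauthier, J.-P. and I. Kupka (2001). \emph{Deterministic Observation Theory and Applications}. Cambridge University Press.

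Grip, H. F., L. Imsland, T. A. Johansen, T. I. Fossen, J. C. Kalkkuhl, and A. Suissa (2008). Nonlinear vehicle side-slip estimation with friction adaptation. \emph{Automatica} 44(3), 611--622.

Romano, L., O. M. Aamo, M. Krsti\'c, J. \AA slund, and E. Frisk (2026a). Boundary adaptive observer design for semilinear hyperbolic rolling contact ODE-PDE systems with uncertain friction. arXiv:2601.09223.

Romano, L., O. M. Aamo, J. \AA slund, and E. Frisk (2026b). Semilinear single-track vehicle models with distributed tyre friction dynamics. \emph{Nonlinear Dynamics} 114, 138.

Romano, L., O. M. Aamo, J. \AA slund, and E. Frisk (2026c). Inverse-dynamics observer design for a linear single-track vehicle model with distributed tire dynamics. arXiv:2603.07499.

Shao, L., C. Jin, C. Lex, et al.\ (2019). Robust road friction estimation during vehicle steering. \emph{Vehicle System Dynamics} 57(4), 493--519.

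Sontag, E. D., Y. Wang, and A. Megretski (2009). Input classes for identifiability of bilinear systems. \emph{IEEE Transactions on Automatic Control} 54(2), 195--207.

Strang, G. and G. Fix (1973). A Fourier analysis of the finite element variational method. In: \emph{Constructive Aspects of Functional Analysis}. Cremonese, Rome.

Sussmann, H. J. (1979). Single-input observability of continuous-time systems. \emph{Mathematical Systems Theory} 12, 371--393.

Unser, M. and T. Blu (2005). Cardinal exponential splines: Part I---Theory and filtering algorithms. \emph{IEEE Transactions on Signal Processing} 53(4), 1425--1438.

Warga, J. (1972). \emph{Optimal Control of Differential and Functional Equations}. Academic Press.
\par\endgroup

\appendix
\section{Proof of Proposition~\ref{prop:front}}\label{app}
\begin{proof}
Choose a periodic slip $v_1$ that masks $\mathcal T_1$, as in the proof of Theorem~\ref{thm:vehicle}, with $l_1|\mean{F_{y1}}|<2l_2F_{z2}/\theta_2$. The rear slip is sought as $v_2=\bar v+w$, where $\bar v\in\R$ and $w$ is continuous, with zero mean and the same period as $v_1$.

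Given $(\bar v,w)$, compute the periodic force $F_{y2}$ from~\eqref{eq:formula}. Let $(\tilde v_y,\tilde r)$ be the zero-mean periodic solution of~\eqref{eq:ode} with each $F_{yi}$ replaced by $F_{yi}-\mean{F_{yi}}$. Since $|F_{y2}|\leq2F_{z2}/\theta_2$, the $C^1$ norm of $\tilde v_y-l_2\tilde r$ is bounded by a constant $R_1$ independent of $(\bar v,w)$. For $\|w\|_\infty\leq R_1$, $F_{y2}$ tends uniformly to $\pm2F_{z2}/\theta_2$ as $\bar v\to\pm\infty$. Hence there is $R_0$ such that $D\triangleq l_1\mean{F_{y1}}-l_2\mean{F_{y2}}$ is negative at $\bar v=R_0$ and positive at $\bar v=-R_0$. With $\Pi$ the projection onto $[-R_0,R_0]$, the map
\[
(\bar v,w)\mapsto\bigl(\Pi(\bar v+D),\ \tilde v_y-l_2\tilde r\bigr)
\]
is a continuous compact self-map of $\{|\bar v|\leq R_0,\ \|w\|_\infty\leq R_1\}$. By Schauder's theorem, it has a fixed point. The signs of $D$ exclude $|\bar v|=R_0$, so $D=0$ there. Set $\bar r\triangleq-\mean{F_{y1}+F_{y2}}/(mv_x)$, $r\triangleq\bar r+\tilde r$, and $v_y\triangleq\bar v+l_2\bar r+\tilde v_y$. These functions solve~\eqref{eq:ode} and satisfy $v_2=v_y-l_2r$, so $\delta_2\equiv0$. The input $\delta_1$ is defined by~\eqref{eq:slip}.

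As in the proof of Theorem~\ref{thm:vehicle}, PE follows once $\phi_1$ and $\phi_2$ are shown to be linearly independent. Otherwise, $v_2=cv_1$ for some constant $c$. In case (a), $v_2$ is continuous and $v_1$ has jumps. In case (b), both slips are continuous, so the forces are $C^1$ by~\eqref{eq:formula} and $v_2\in C^2$, whereas $v_1\notin C^2$. In either case $c=0$, and hence $v_2=0$ and $F_{y2}=0$. Then~\eqref{eq:ode} gives
\[
v_xr=\Bigl(\frac{l_1l_2}{I_z}-\frac1m\Bigr)F_{y1},\qquad\dot r=-\frac{l_1}{I_z}F_{y1}.
\]
If the bracket vanishes, then $r=0$. If not, $\dot r$ is a nonzero real multiple of $r$, and periodicity again gives $r=0$. Thus $F_{y1}\equiv0$, which contradicts the definition of a masking slip.
\end{proof}

\end{document}
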